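# Conditional lower bounds for stabilized Newton-type methods and a separation between optimization and variational problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Fernández and Solodov proved that the stabilized Newton method converges locally under a second-order condition alone, for optimization and variational problems alike. We show that the two settings differ once computational work is counted. For data with Lipschitzian derivatives, let $\kappa$ bound the Lipschitz constants, the error bound constant, and the reciprocal of the radius on which they are valid. Under the same second-order condition, we prove that the method converges quadratically from a ball of radius $1/\mathrm{poly}(\kappa)$. For optimization problems, the error in such a ball can be halved by $\mathrm{poly}(\kappa)$ gradient steps, in any dimension. For variational problems, under the randomized Gap Exponential Time Hypothesis, halving the error takes worst-case time exponential in the dimension. This holds for every algorithm, even if $\kappa$ is an absolute constant and the data are affine. Time polynomial in $\kappa$ and the input length is impossible unless NP = RP. Finally, in optimization the stabilized subproblem is cheap to solve with accuracy $O(\sigma^2)$, where $\sigma$ is the current residual, whereas accuracy $\sigma^{2+\varepsilon}$ is CLS-hard.

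**Keywords** Stabilized sequential quadratic programming · variational inequality · error bound · second-order condition · computational complexity

**Mathematics Subject Classification** 90C30 · 90C33 · 90C60 · 65K05

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ and $g:\mathbb R^n\to\mathbb R^m$ be such that $F'$ and $g''$ are locally Lipschitz. We study the Karush-Kuhn-Tucker (KKT) system of the variational problem defined by $F$ on $\{x\mid g(x)\le0\}$:

$$\Psi(x,\mu):=F(x)+g'(x)^\top\mu=0,\qquad 0\le\mu\perp g(x)\le0. \tag{1}$$

The *optimization case* is $F=f'$. Put $N=n+m$, $w=(x,\mu)$, $W=\mathbb R^n\times\mathbb R^m_+$ and $G(w)=(\Psi(w),-g(x))$. Then (1) reads $0\in G(w)+\mathcal N_W(w)$, and its natural residual is

$$\sigma(w)=\|w-\Pi_W(w-G(w))\|=\|(\Psi(w),\min\{\mu,-g(x)\})\|.$$

From an iterate $w\in W$, the stabilized Newton method moves to a solution $z=(y,\lambda)$ of

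$$0\in G_w(z)+\mathcal N_W(z),\qquad G_w(z)=G(w)+G'(w)(z-w)+(0,\sigma(w)(\lambda-\mu)). \tag{2}$$

In the optimization case this is Wright's stabilized sequential quadratic programming (sSQP) [23].

Fix a solution $\bar w=(\bar x,\bar\mu)$ of (1). Let $\mathcal M$ be the set of multipliers of $\bar x$, and call $d(w)=\operatorname{dist}(w,\{\bar x\}\times\mathcal M)$ the *error* of $w$. The second-order condition (SOC) is

$$\langle\Psi'_x(\bar w)u,u\rangle>0\qquad\forall\,u\in\mathcal C\setminus\{0\}, \tag{3}$$

where

$$\mathcal C^+=\{u\mid\langle g_i'(\bar x),u\rangle=0\text{ if }\bar\mu_i>0\},\qquad \mathcal C=\{u\in\mathcal C^+\mid\langle g_i'(\bar x),u\rangle\le0\text{ if }g_i(\bar x)=0\}.$$

The strong condition (SSOC) is (3) with $\mathcal C^+$ in place of $\mathcal C$.

Hager [11] proved local quadratic convergence of sSQP under SSOC, without constraint qualifications. Fernández and Solodov [9] extended this in two directions: from SSOC to SOC, and from optimization to variational problems. Later work treats noncritical multipliers [14], composite problems [12] and primal rates [25]. All these results count iterations, and by that measure both extensions are free. However, the solution of (2) is obtained in [9] from an existence theorem for copositive complementarity problems, which comes with no efficient algorithm. We ask whether the same convergence can be obtained with tractable iterations.

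To state the question, we name the constants involved.

**Definition 1** Let $\kappa\ge1$. The solution $\bar w$ is *$\kappa$-conditioned* if SOC holds and, for all $w,w'$ in
$$U=\{(x,\mu)\mid\|x-\bar x\|\le1/\kappa,\ \|\mu-\bar\mu\|\le1/\kappa\},$$
one has

$$\|G'(w)\|\le\kappa,\qquad\|G'(w)-G'(w')\|\le\kappa\|w-w'\|,\qquad d(w)\le\kappa\sigma(w). \tag{4}$$

By [9, Theorem 4], SOC implies the last inequality near $\bar w$ for some $\kappa$. Thus every solution satisfying SOC is $\kappa$-conditioned for some $\kappa$.

We first show that $\kappa$ alone controls the radius and the rate of quadratic convergence of (2) (Theorem 3). In the optimization case, $\mathrm{poly}(\kappa)$ gradient steps halve the error in a ball of the same kind (Theorem 4).

Our main result, Theorem 5, is that this has no variational counterpart. Under the randomized Gap Exponential Time Hypothesis (Gap-ETH), there are absolute constants $\kappa_*$ and $c>0$ such that no algorithm halves the error near $\kappa_*$-conditioned solutions in time $2^{cN}$. A task that takes a bounded number of matrix-vector products for quadratic programs thus takes exponential time for affine variational problems, although one step of (2) performs it in both cases. The passage from SSOC to SOC also has a price: already in optimization, solving (2) with accuracy $\sigma^{2+\varepsilon}$ is CLS-hard (Theorem 6).

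Several methods converge quadratically under SOC while solving only linear systems or linear programs [13, 24, 6]. Their analyses use identification of active constraints or error bounds for the smooth pieces of (1). Theorem 5 shows that, for variational problems, the local guarantees of methods with polynomial-time iterations cannot depend on $\kappa$ alone. It does not conflict with asymptotic results for a fixed problem, because the positive multipliers and slacks in our examples are no larger than the initial error.

Error bounds are known to give linear convergence of first-order methods for optimization [17] and for monotone variational inequalities [21]. Theorem 4 is a uniform result of this type, close to the augmented Lagrangian analysis in [10]. Linear complementarity problems are NP-complete [4], but that result gives no control of the error bound. We know of no earlier lower bound for problems with a global Euclidean error bound whose constant is independent of the dimension.

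Section 2 collects the facts from complexity theory that we use. Sections 3 and 4 contain the upper bounds. Section 5 constructs the hard problems, and Section 6 derives the lower bounds.

Norms are Euclidean or spectral. We write $\Pi_W$ and $\mathcal N_W$ for the projection onto $W$ and its normal cone, and $\alpha_+=\max\{\alpha,0\}$ componentwise. The *residual of $z$ in* (2) is $\|z-\Pi_W(z-G_w(z))\|$. For Boolean vectors, $|a-a'|$ is the Hamming distance.

## 2 Tools from complexity theory

The first tool is due to Valiant and Vazirani [22]. The restriction on the formulas follows from the standard reductions that preserve the number of satisfying assignments.

**Theorem 1** *Consider CNF formulas with at most three literals per clause, at most three occurrences per variable, and exactly one satisfying assignment. If a randomized polynomial-time algorithm finds this assignment with inverse polynomial probability, then* NP = RP.

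For the exponential bound we use the following hypothesis [5, 18], in its randomized form [3]. It is usually stated for formulas with $O(k)$ clauses. The linear-size degree reduction of [19] gives the version below.

**Gap-ETH** *There exist $\eta\in(0,1)$ and $b_0$ with the following property. Among 3-CNF formulas in $k$ variables, each occurring in at most $b_0$ clauses, no randomized algorithm with running time $O(2^{\eta k})$ distinguishes with probability $2/3$ the satisfiable formulas from those for which every assignment violates more than $\eta k$ clauses.*

The last tool is due to Fearnley, Goldberg, Hollender and Savani [8]. It concerns the class CLS = PPAD ∩ PLS, whose complete problems are not believed to be solvable in polynomial time.

**Theorem 2** *The following problem is* CLS-*complete. Given a symmetric rational matrix $Q$, a rational vector $c$, and $\epsilon_0>0$ in binary, find $p\in[0,1]^k$ such that $(Qp+c)_i\le\epsilon_0$ if $p_i>0$, and $(Qp+c)_i\ge-\epsilon_0$ if $p_i<1$.*

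## 3 Solvability of subproblems in a uniform neighborhood

In this section and the next, $\bar w$ is $\kappa$-conditioned. Constants, including those in $O(\cdot)$, are bounded by polynomials in $\kappa$ and depend on nothing else.

The point $\hat w=(\bar x,\hat\mu)$ of $\{\bar x\}\times\mathcal M$ nearest to $w\in U$ also lies in $U$. Hence

$$d(w)/\kappa\le\sigma(w)\le3\kappa\,d(w)\qquad\forall\,w\in U. \tag{5}$$

Put $s_0=1/(16\kappa^4)$ and $\Phi_{s,\hat\mu}(y,\lambda)=G(y,\lambda)+(0,s(\lambda-\hat\mu))$.

**Lemma 1** *Let $0<s\le s_0$ and $\hat\mu\in\mathcal M$, and let $\hat w=(\bar x,\hat\mu)$ and $z=(y,\lambda)$ lie in $U$. Suppose that*

$$(p,q)\in\Phi_{s,\hat\mu}(z)+\mathcal N_W(z). \tag{6}$$

*Then, with $e=\|y-\bar x\|$ and $\ell=\|\lambda-\hat\mu\|$,*

$$s\ell^2\le\|p\|e+\|q\|\ell+2\kappa e^2, \tag{7}$$

$$d(z)\le3\kappa\|p\|+4\kappa\|q\|. \tag{8}$$

*Proof* Since $g'$ is $\kappa$-Lipschitz,

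$$\begin{aligned}\langle G(z)-G(\hat w),z-\hat w\rangle&=\langle\Psi(y,\hat\mu),y-\bar x\rangle+\langle\lambda-\hat\mu,\,g(\bar x)-g(y)-g'(y)(\bar x-y)\rangle\\&\ge\langle\Psi(y,\hat\mu),y-\bar x\rangle-\tfrac\kappa2e^2\ell\ \ge\ -2\kappa e^2,\end{aligned} \tag{9}$$

where the last step uses $\|\Psi(y,\hat\mu)\|\le\kappa e$ and $\ell\le2$. Monotonicity of $\mathcal N_W$, together with $-G(\hat w)\in\mathcal N_W(\hat w)$, gives

$$\langle G(z)-G(\hat w),z-\hat w\rangle+s\ell^2\le\langle p,y-\bar x\rangle+\|q\|\ell. \tag{10}$$

This proves (7). Multiplying (7) by $s$ and solving the quadratic inequality in $s\ell$, we get
$$s\ell\le\|q\|+\sqrt s\,(\|p\|+2\kappa e).$$
By (6) and nonexpansiveness of $\Pi_W$, we have $\sigma(z)\le\|p\|+\|q\|+s\ell$. Therefore
$$d(z)\le\tfrac54\kappa\|p\|+2\kappa\|q\|+\tfrac12e.$$
As $e\le d(z)$, (8) follows. □

Define $\lambda_s(y,\mu)=(\mu+g(y)/s)_+$. This is the unique solution $\lambda$ of $g(y)-s(\lambda-\mu)\in\mathcal N_{\mathbb R^m_+}(\lambda)$. In particular, $\lambda_s(\bar x,\hat\mu)=\hat\mu$ for $\hat\mu\in\mathcal M$, and

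$$z=(y,\lambda_s(y,\mu))\ \text{ satisfies (6) with }\ p=\Psi(z),\quad q=s(\mu-\hat\mu). \tag{11}$$

SOC enters only through the next lemma. The number $s_1$ and the neighborhood in it need not be controlled by $\kappa$.

**Lemma 2** *There exists $s_1\in(0,s_0]$ such that $\langle\Psi(y,\lambda_{s_1}(y,\bar\mu)),y-\bar x\rangle>0$ for all $y\ne\bar x$ near $\bar x$.*

*Proof* If not, there are $s_j\to0$ and points $y^j\ne\bar x$ violating the inequality for $s_j$. We can take them so close to $\bar x$ that $y^j\to\bar x$ and $\lambda^j=\lambda_{s_j}(y^j,\bar\mu)\to\bar\mu$. With $e_j=\|y^j-\bar x\|$ and $\ell_j=\|\lambda^j-\bar\mu\|$, relations (9)–(11) give

$$\langle\Psi(y^j,\bar\mu),y^j-\bar x\rangle+s_j\ell_j^2\le o(e_j^2).$$

Hence any accumulation point $u$ of $(y^j-\bar x)/e_j$ satisfies $\langle\Psi_x'(\bar w)u,u\rangle\le0$. Also $s_j\ell_j^2=O(e_j^2)$, so $s_j\ell_j=o(e_j)$.

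For large $j$ we have $g(y^j)\le s_j(\lambda^j-\bar\mu)$, with equality in the components where $\bar\mu_i>0$. Dividing the active components by $e_j$ shows that $u\in\mathcal C$, contradicting (3). □

**Proposition 1** *There exist $c=O(1)$ and $r_0>0$, with $1/r_0=O(1)$, such that for every $w\in W$ with $\|w-\bar w\|\le r_0$, subproblem* (2) *has a solution $z$ satisfying*

$$\|z-w\|\le c\,d(w). \tag{12}$$

*Proof* By the degree of a map $\Phi$ we mean the Brouwer degree of $z\mapsto z-\Pi_W(z-\Phi(z))$, whose zeros are the solutions of $0\in\Phi(z)+\mathcal N_W(z)$; see [7, Chapter 2].

Let $0<s\le s_0$, $\hat\mu\in\mathcal M$ and $\|\hat\mu-\bar\mu\|<1/\kappa$. Lemma 1 with $p=0$, $q=0$ shows that $(\bar x,\hat\mu)$ is the only solution for $\Phi_{s,\hat\mu}$ in $U$. The parameters range over a convex set, so the degree of $\Phi_{s,\hat\mu}$ on $\operatorname{int}U$ does not depend on them.

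We compute this degree for $(s_1,\bar\mu)$, on a small ball around $\bar w$. Add $(\tau(y-\bar x),0)$ to the map, where $0\le\tau\le3\kappa$. A solution then satisfies $\lambda=\lambda_{s_1}(y,\bar\mu)$ and $\Psi(y,\lambda)=-\tau(y-\bar x)$, so it equals $\bar w$ by Lemma 2. By (9), the map $\Phi$ obtained for $\tau=3\kappa$ satisfies

$$\langle\Phi(z)-G(\bar w),z-\bar w\rangle>0\qquad\text{for }z\ne\bar w.$$

So does every convex combination of $\Phi$ and $z\mapsto G(\bar w)+z-\bar w$. By monotonicity of $\mathcal N_W$, none of these maps has a solution other than $\bar w$. The degree of the last one is the Brouwer degree of $z\mapsto z-\bar w$, which is 1.

Now fix $w$, with nearest point $\hat w$, and put $\rho=d(w)$. If $\rho=0$, take $z=w$. Otherwise $\sigma=\sigma(w)\in(0,s_0]$ for small $r_0$. Consider the homotopy $\Phi_{\sigma,\hat\mu}-\tau\Delta$, $0\le\tau\le1$, where

$$\Delta(z)=\Phi_{\sigma,\hat\mu}(z)-G_w(z)=G(z)-G(w)-G'(w)(z-w)+(0,\sigma(\mu-\hat\mu)).$$

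Suppose it has a solution $z\in U$ with $\|z-\hat w\|=K\rho$, where $K\ge1$ and $K^4\rho\le1$. Lemma 1 applies with $(p,q)=\tau\Delta(z)$, and

$$\|\Delta(z)\|\le5\kappa K^2\rho^2\le5\kappa\rho^{3/2}.$$

By (8), $e=O(\rho^{3/2})$. The second component of $\Delta$ does not involve $\lambda$, so
$$\|q\|\le\tfrac\kappa2(e+\rho)^2+3\kappa\rho^2=O(\rho^2).$$
Then (5) and (7) give $\rho\ell^2=O(\rho^3+\rho^2\ell)$, whence $\ell=O(\rho)$. None of these constants depends on $K$. Since $K\rho\le e+\ell$, we obtain $K\le K_0$ for some $K_0=O(1)$.

Take $K=K_0+1$. Choose $r_0$ so that, in addition, $K^4r_0\le1$ and $(K+2)r_0<1/\kappa$. The homotopy then has no solution on the sphere of radius $K\rho$ about $\hat w$. Thus $G_w$ has degree 1 inside this sphere, and (12) holds with $c=K+1$. □

**Theorem 3** *Let $\bar w$ be $\kappa$-conditioned. There exist $C$ and $r>0$, with $C$ and $1/r$ polynomially bounded in $\kappa$, such that the iteration* (2), (12) *is well defined from every $w^0\in W$ with $\|w^0-\bar w\|\le r$. Every sequence it generates satisfies*

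$$d(w^{j+1})\le C\,d(w^j)^2\le d(w^j)/2$$

*and converges quadratically to a point of $\{\bar x\}\times\mathcal M$.*

*Proof* If $\|w-\bar w\|\le r_0$ and $z$ satisfies (2) and (12), then $z\in U$ and
$$d(z)\le\kappa\|G(z)-G_w(z)\|\le Cd(w)^2$$
with $C=O(1)$. Take $r=\min\{r_0/(1+2c),1/(2C)\}$. By induction, the errors halve and the steps have total length at most $2c\,d(w^0)$, so Proposition 1 applies at every iterate. The limit $w^*$ satisfies $d(w^j)\le\|w^j-w^*\|\le2c\,d(w^j)$, which gives the rate. □

## 4 Gradient steps in the optimization case

Let $F=f'$, and consider the augmented Lagrangian

$$\varphi_{s,\mu}(y)=f(y)+\tfrac s2\|\lambda_s(y,\mu)\|^2,\qquad\varphi_{s,\mu}'(y)=\Psi(y,\lambda_s(y,\mu)).$$

For $0<s\le s_0$ put

$$R_s=\frac{s}{2\kappa^2},\qquad\Lambda_s=\kappa\Big(1+\frac\kappa s\Big),\qquad\varrho_s=\frac{R_s}{2\sqrt{3\kappa\Lambda_s}}.$$

If $\|y-\bar x\|\le R_s$ and $\|\mu-\bar\mu\|\le1/(2\kappa)$, then $(y,\lambda_s(y,\mu))\in U$. On this set, $\varphi'_{s,\mu}(y)$ is $\Lambda_s$-Lipschitz in $y$ and $\kappa$-Lipschitz in $\mu$.

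The next proof combines a continuation argument with the familiar derivation of quadratic growth along a gradient flow; see, e.g., [15].

**Lemma 3** *If $0<s\le s_0$, $\hat\mu\in\mathcal M$ and $\|\hat\mu-\bar\mu\|\le1/(2\kappa)$, then*

$$\varphi_{s,\hat\mu}(y)-\varphi_{s,\hat\mu}(\bar x)\ge\frac{\|y-\bar x\|^2}{6\kappa}\qquad\text{whenever }\|y-\bar x\|\le\varrho_s. \tag{13}$$

*Proof* All balls are centered at $\bar x$. Write $\varphi=\varphi_{s,\hat\mu}$ and $e=\|y-\bar x\|$. By (8) and (11), $\|\varphi'(y)\|\ge e/(3\kappa)$ on the ball of radius $R_s$. So $\bar x$ is the only stationary point there.

Suppose first that $\bar x$ is a local minimizer of $\varphi$. It is then a strict one, and it is asymptotically stable for $\dot y=-\varphi'(y)$. Let $A$ be the open set of points whose trajectories stay in the open ball of radius $R_s$ and tend to $\bar x$. Along a trajectory, $\varphi$ decreases at the rate $\|\varphi'\|\|\dot y\|\ge e|\dot e|/(3\kappa)$. Integration proves the inequality in (13) on $A$.

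Since also $\varphi(y)-\varphi(\bar x)\le\Lambda_se^2/2$, a trajectory starting in $A$ with $e\le\varrho_s$ stays in the ball of radius $R_s/2$. The same is true for a limit of such starting points, and its trajectory must tend to the only stationary point. Thus $A$ is both open and closed relative to the ball of radius $\varrho_s$, and (13) follows.

It remains to show that $\bar x$ is a local minimizer for all admissible $(s,\hat\mu)$. The set of parameters for which it is one contains $(s_1,\bar\mu)$ by Lemma 2. This set is relatively closed, because (13) passes to the limit. It is also relatively open. Indeed, by (13), after a small change of parameters the minimum over the ball of radius $\varrho_s$ is attained in its interior, and hence at $\bar x$. The parameter set is convex, so the proof is complete. □

Fix $s=s_0$ and $\Lambda=\Lambda_s$. Given $w=(x,\mu)$ and an integer $K$, compute

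$$y^0=x,\qquad y^{j+1}=y^j-\Lambda^{-1}\varphi'_{s,\mu}(y^j),\quad 0\le j<K. \tag{14}$$

Let $y$ be a point with the smallest gradient norm among $y^0,\dots,y^{K-1}$, and return $z=(y,\lambda_s(y,\mu))$.

**Theorem 4** *Let $F=f'$ and let $\bar w$ be $\kappa$-conditioned. There exist $K$, $c$ and $r>0$, with $K$, $c$ and $1/r$ polynomially bounded in $\kappa$, such that for $w\in W$ with $\|w-\bar w\|\le r$ the returned point satisfies*
$$d(z)\le d(w)/2,\qquad\|z-w\|\le c\,d(w).$$

*Proof* Write $\rho=d(w)$ and $\varphi=\varphi_{s,\mu}$. The gradients of $\varphi$ and $\varphi_{s,\hat\mu}$ differ by at most $\kappa\rho$. For $e=\|y-\bar x\|\le\varrho_s$, Lemma 3 therefore gives

$$\frac{e^2}{6\kappa}-\kappa\rho e\le\varphi(y)-\varphi(\bar x)\le\frac\Lambda2e^2+\kappa\rho e.$$

Hence every point $y$ of this ball with $\varphi(y)\le\varphi(x)$ satisfies $e=O(\rho)$ and $\varphi(x)-\varphi(y)=O(\rho^2)$. A gradient step from such a point has length $O(\rho)$. For small $r$ it stays in the ball, and it lowers $\varphi$ by at least $\|\varphi'(y)\|^2/(2\Lambda)$.

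Summing over (14), we see that the selected point has $\|\varphi'(y)\|^2=O(\rho^2)/K$. Choose $K$ so that $\|\varphi'(y)\|\le\rho/(12\kappa)$. Then (8) and (11) give
$$d(z)\le\rho/4+4\kappa s_0\rho\le\rho/2.$$
Finally, $\|z-\hat w\|\le e+\rho+\kappa e/s=O(\rho)$. □

**Corollary 1** *Under the assumptions of Theorem 4, let $w\in W$, $\|w-\bar w\|\le r/(1+2c)$ and $\sigma=\sigma(w)\in(0,1/2]$. Then $O(\log(1/\sigma))$ gradient steps produce a point $z$ with $\|z-w\|=O(\sigma)$ whose error and whose residual in* (2) *are both $O(\sigma^2)$.*

*Proof* Apply Theorem 4 repeatedly, $\lceil\log_2(1/\sigma)\rceil$ times. The total displacement is at most $2c\,d(w)$, and $d(z)\le\kappa\sigma^2$. The residual in (2) is at most $\sigma(z)+\|G(z)-G_w(z)\|=O(\sigma^2)$. □

## 5 Affine variational problems with a global error bound

We now encode Boolean problems in KKT systems. The difficulty is to keep $\kappa$ bounded. In a direct encoding, an assignment far from the solution may violate a single clause, and then its residual is small compared with its error. We therefore use Boolean problems in which every assignment is either clearly rejected by a test or moved toward the solution by a local rule.

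**Definition 2** A *decoding instance* in $k$ Boolean variables consists of a list of nonempty clauses, a map $D:\{0,1\}^k\to\{0,1\}^k$, and integers $0\le\theta\le k$ and $1\le\Gamma\le k$. It has *locality* $b$ if each clause and each component of $D$ involves at most $b$ variables, and each variable enters at most $b$ clauses and $b$ components. Let $V(a)$ be the number of clauses violated by $a$. The instance is *rigid at* $a^*$ if $V(a^*)\le\theta$ and

$$V(a)<\theta+\Gamma\quad\Longrightarrow\quad|D(a)-a^*|\le|a-a^*|/36. \tag{15}$$

Until the end of the proof of Proposition 2, constants in $O(\cdot)$ depend only on $b$. Fix an instance and $\delta>0$, and let $\nu=\lceil\sqrt k\rceil$. For $(T,\xi)\in\mathbb R\times\mathbb R^k$ define

$$t=T_+/\nu,\qquad p_i=(2t-3\xi_i)_+,\qquad r_i=(t-p_i)_+.$$

Write each component of $D$ as a multilinear polynomial, $D_j(a)=\sum_S\alpha_{jS}\prod_{i\in S}a_i$. Following Lovász [16], extend it by

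$$\hat D_j=\sum_S\alpha_{jS}\min_{i\in S}r_i,$$

where the empty minimum is $t$.

For clause $j$, let $m_j$ be the least of the numbers $t-\xi_i$, over its unnegated variables, and $\xi_i$, over its negated variables. Put

$$c_j=\big(t-(t-3m_j)_+\big)_+,\qquad v=\frac1\nu\Big(\sum_jc_j-\big(\theta+\tfrac\Gamma2\big)t\Big)_+,$$

$$E(T,\xi)=\Big(T-\delta-\frac{4\nu^2}\Gamma v,\ \ \xi-\hat D\Big). \tag{16}$$

**Lemma 4** *If the instance is rigid at $a^*$, then $E(\delta,\delta a^*/\nu)=0$ and, for all $(T,\xi)$,*

$$|T-\delta|+\|\xi-\delta a^*/\nu\|\le O(k/\Gamma)\,\|E(T,\xi)\|. \tag{17}$$

*Proof* Let $t>0$. For $\omega$ uniformly distributed in $[1/3,2/3]$, define $a^\omega\in\{0,1\}^k$ by $a_i^\omega=1$ if and only if $\xi_i>\omega t$. The events $\{a_i^\omega=1\}$ are nested and have probabilities $r_i/t$. Also, $c_j\ge0$ always, and $c_j=t$ if some $a^\omega$ violates clause $j$. Consequently,

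$$\hat D=t\,\mathbb E\,D(a^\omega),\qquad\sum_jc_j\ge tV(a^\omega)\quad\text{for every }\omega. \tag{18}$$

At $\xi=ta^*$ we have $\sum_jc_j=tV(a^*)$, so $v=0$. Moreover $\hat D=ta^*$ there, since (15) implies $D(a^*)=a^*$. This proves the first assertion.

Suppose that $T\le0$, or that $T>0$ and $V(a^\omega)\ge\theta+\Gamma$ for some $\omega$. In the first case $v=0$ and $\hat D=0$. In the second, $4\nu^2v/\Gamma\ge2T$ and $\|\hat D\|\le T$. In both, the first component of $E$ is at most $-|T|-\delta$, and $\|\xi\|\le\|E\|+|T|$. Thus the left-hand side of (17) is at most $3\|E\|$.

In the remaining case, $T>0$ and (15) applies to every $a^\omega$. If $a_i^\omega\ne a_i^*$, then $|\xi_i-ta_i^*|\ge t/3$. By (18) and Jensen's inequality,

$$\|\hat D-ta^*\|^2\le t^2\,\mathbb E|D(a^\omega)-a^*|\le\frac{t^2}{36}\,\mathbb E|a^\omega-a^*|\le\frac14\|\xi-ta^*\|^2.$$

Hence $\|\xi-ta^*\|\le2\|E\|$. The function $v$ is $3b$-Lipschitz in $\xi$ and vanishes at $ta^*$, so
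$$|T-\delta|\le(1+24b\nu^2/\Gamma)\|E\|.$$
Since $\|ta^*-\delta a^*/\nu\|\le|T-\delta|$, (17) follows. □

**Proposition 2** *For each $b$ there is $C_b$ with the following property. From a decoding instance of locality $b$ and a rational $\delta>0$, one can construct in polynomial time rational affine maps $F$ and $g$, with $k\le N\le C_bk$, whose constraints are nonnegativity conditions on distinct variables. If the instance is rigid at $a^*$, then* (1) *has a unique solution $\bar w$, SSOC holds there, and $\delta a^*/\nu$ is a prescribed subvector of $\bar w$. Moreover, with $\kappa=C_b(k/\Gamma)^3$,*

$$\|G'\|\le\kappa,\qquad\|\bar w\|\le\kappa\delta,\qquad\|w-\bar w\|\le\kappa\sigma(w)\quad\forall\,w\in\mathbb R^N. \tag{19}$$

*Proof* Express all minima above through $\min\{\alpha,\alpha'\}=\alpha-(\alpha-\alpha')_+$. Then (16) is evaluated by $O(k)$ operations of the form $y_l=(L_l)_+$, arranged in $O(1)$ rounds, where $L_l$ is linear in $T$, $\xi$ and the results of earlier rounds. Call the $y_l$ *gates*. They include $T_+$, $p_i$, $r_i$ and $v$, and $\hat D$ is linear in them.

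The linear map $(T,\xi,y)\mapsto(L,\hat D)$ has norm $O(1)$. Indeed, the column of $T_+$ and the row of $v$ each have $O(k)$ entries of size $O(1/\nu)$, apart from their common entry of size $O(1)$. After their removal, every row and column has $O(1)$ nonzero entries, each of size $O(1)$.

Treat $x=(T,\xi,y)$ as independent variables, and define

$$g(x)=-y,\qquad F^0(x)=\big(T-\delta-4\nu^2v/\Gamma,\ \ \xi-\hat D,\ \ y-L\big).$$

Let $R(x)$ be the norm of the vector obtained from $F^0(x)$ by replacing its last block with $\min\{y,y-L\}=y-L_+$. Let $Y(T,\xi)$ be the vector of true gate values. Induction over the rounds shows that $Y$ is $O(1)$-Lipschitz and that $\|y-Y(T,\xi)\|=O(R(x))$. Therefore $\|E(T,\xi)\|\le O(k/\Gamma)R(x)$. Let $\bar x$ consist of $(\delta,\delta a^*/\nu)$ and its true gate values. Then $R(\bar x)=0$, and Lemma 4 gives

$$\|x-\bar x\|\le O\big((k/\Gamma)^2\big)R(x). \tag{20}$$

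We next scale the rows to obtain SSOC. Arrange the variables in $O(1)$ levels, numbered from zero, in the following order:

1. $T$, then $T_+$, then the $r_i$;
2. the gates for the minima in $\hat D$, round by round;
3. $\xi$;
4. the $p_i$ and the gates for the $c_j$, round by round;
5. $v$.

Write $(F^0)'=I-B$. Each row of $B$ involves only variables of lower levels, with two exceptions: the row of $T$ involves $v$, and the row of $r_i$ involves $p_i$. Let $B_0$ be $B$ without these entries, so that $\|B_0\|=O(1)$.

Let $P$ be the diagonal matrix with entry $\beta^j$ on level $j$, where $\beta\in(0,1)$ is rational, and set $F=PF^0$. The block $(i,j)$ of $P^{1/2}B_0P^{-1/2}$ vanishes unless $i>j$, in which case it carries the factor $\beta^{(i-j)/2}$. So we can fix $\beta$, depending only on $b$, such that this matrix has norm at most $1/2$. Then

$$\langle P(I-B_0)u,u\rangle\ge\tfrac12\langle Pu,u\rangle\qquad\forall\,u. \tag{21}$$

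The point $\bar x$ solves (1), with $\bar\mu$ equal to the last block of $F(\bar x)$. Thus $\bar\mu_l>0$ exactly when $L_l<0$ at $\bar x$. This is the case for $v$, for $p_i$ if $a_i^*=1$, and for $r_i$ if $a_i^*=0$. Hence every $u\in\mathcal C^+$ has $u_v=0$ and $u_{p_i}u_{r_i}=0$ for all $i$. The exceptional entries therefore contribute nothing to $\langle F'u,u\rangle$, and (21) proves SSOC.

Finally, $|\min\{\alpha,\epsilon\alpha'\}|\ge\epsilon|\min\{\alpha,\alpha'\}|$ for $0<\epsilon\le1$. As $\Psi(w)=F(x)-(0,0,\mu)$, it follows that $R(x)=O(\sigma(w))$. Also,
$$\|\mu-\bar\mu\|\le\sigma(w)+\|F'\|\|x-\bar x\|,\qquad\|F'\|=O(k/\Gamma).$$
Together with (20) and $\sigma(0)=\delta$, this proves (19), and with it uniqueness. □

To keep $\kappa$ bounded we need rigid instances with $\Gamma$ proportional to $k$. We obtain them by combining the bit-flipping rule of Sipser and Spielman [20] with isolation by sparse parity equations. The latter idea is used in [2], and for gap problems in [1].

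**Proposition 3** *For all $\eta\in(0,1)$, $b_0$ and $\epsilon\in(0,1/5)$, there exist $b$, $\gamma>0$ and a randomized polynomial-time algorithm with the following property. Given a 3-CNF formula in sufficiently many variables $k$, each occurring in at most $b_0$ clauses, it returns a decoding instance in the same variables, of locality $b$ and with $\Gamma=\lceil\gamma k\rceil$. If the formula is satisfiable, then with probability at least $2^{-10\epsilon k}$ the instance is rigid at an assignment violating at most $\eta k$ clauses of the formula.*

*Proof* **The map $D$.** Take $\lceil\epsilon k\rceil$ parity checks, and let each variable enter 576 distinct checks chosen at random. If a set of $s$ variables meets fewer than $574s$ checks, then at least $2s$ of its choices repeat an earlier one. The probability that this happens for some set of size $s$ is at most

$$\Big(\frac{3k}s\Big)^s2^{576s}\Big(\frac{1152s}{\epsilon k}\Big)^{2s}\le4^{-s},$$

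provided that $s\le2\alpha k$ and $\alpha=\alpha(\epsilon)>0$ is small. So with probability at least $1/2$, every set $S$ of at most $2\alpha k$ variables meets at least $574|S|$ checks. Decrease $\alpha$ so that $\alpha<1/2$ and Hamming balls of radius $\alpha k$ have at most $2^{\epsilon k}$ points.

Split the checks into pieces of at most $\lceil576/\epsilon\rceil$ variables. This preserves the expansion property and can be done with at most $3\epsilon k$ pieces. Give each resulting check a random right-hand side. Let $D$ flip each bit for which more than 288 of its checks are violated.

Suppose that the expansion property holds and that $a^*$ satisfies all checks. Let $a$ differ from $a^*$ on a set $S$ with $0<|S|\le\alpha k$. At least $572|S|$ checks meet $S$ exactly once, and these are violated. At most $4|S|$ incidences of $S$ remain, so at most $|S|/72$ wrong bits are left unflipped.

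Now let $S'$ be any set of at most $|S|$ correct bits that are flipped. Each has at most 287 checks not meeting $S$. Hence
$$574(|S|+|S'|)\le576|S|+287|S'|,$$
so $|S'|\le2|S|/287$. As this is less than $|S|$, it bounds the total number of correct bits flipped. Since also $D(a^*)=a^*$, we obtain

$$|a-a^*|\le\alpha k\quad\Longrightarrow\quad|D(a)-a^*|\le|a-a^*|/36. \tag{22}$$

**The clauses.** Let $J=\lceil1/\epsilon\rceil$ and $h=\lfloor\eta k/J\rfloor$. Let $S_j$ be the set of assignments violating at most $jh$ clauses of the formula. If the formula is satisfiable, then $1\le|S_0|\le|S_J|\le2^k$, so some $j<J$ satisfies $|S_{j+1}|\le2^{\epsilon k}|S_j|$. The algorithm guesses this $j$ and the integer
$$\ell=\lceil\log_2|S_{j+1}|+4\epsilon k\rceil\le2k.$$
Both guesses are right with probability at least $1/(2Jk)$. Assume that they are.

Choose an odd $q$ with $(1+(1-2\alpha)^q)/2\le2^{-1+\epsilon/2}$. Then choose $\gamma$ so small that, for large $k$,
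$$\Gamma\le\min\{h,\epsilon k\},\qquad\binom{2k}{2\Gamma}2^{2\Gamma}\le2^{\epsilon k}.$$
Draw $\ell$ independent parity equations. Each has $q$ variables, sampled uniformly with replacement, and a random right-hand side. Call an equation *heavy* if it shares a variable with more than $16q^2/\gamma$ others.

For $a^*\in S_j$, let $\mathcal E(a^*)$ be the event that

- (i) $a^*$ satisfies all $\ell$ equations;
- (ii) every $a\in S_{j+1}$ with $|a-a^*|>\alpha k$ violates at least $2\Gamma$ equations;
- (iii) at most $\Gamma$ equations are heavy.

Event (i) has probability $2^{-\ell}$ and is independent of the left-hand sides. Condition on it. An assignment $a$ as in (ii) satisfies the equations independently, each with probability
$$\frac{1+(1-2|a-a^*|/k)^q}2\le2^{-1+\epsilon/2}.$$
So (ii) fails with probability at most

$$|S_{j+1}|\binom{\ell}{2\Gamma}2^{(-1+\epsilon/2)(\ell-2\Gamma)}\le|S_{j+1}|\,2^{-\ell+2\epsilon k}\le\frac14.$$

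An equation shares a variable with at most $2q^2$ others on average. By Markov's inequality, the expected number of heavy equations is at most $\gamma k/4$, so (iii) fails with probability at most $1/4$. Thus $\mathcal E(a^*)$ has probability at least $2^{-\ell-1}$.

The events for two points of $S_j$ at distance more than $\alpha k$ are disjoint. Each outcome therefore belongs to at most $2^{\epsilon k}$ events, and their union has probability at least
$$|S_j|\,2^{-\ell-1-\epsilon k}\ge2^{-6\epsilon k-2}.$$

Discard the heavy equations. Write each remaining equation as the set of clauses excluding its violating patterns, and repeat these clauses $\lceil2/\gamma\rceil$ times. Add the clauses of the formula, and put $\theta=jh$. The locality is bounded independently of $k$.

If $\mathcal E(a^*)$ occurs, then $V(a^*)\le\theta\le\eta k$. Suppose that $V(a)<\theta+\Gamma$. Then $a\in S_{j+1}$. If $|a-a^*|>\alpha k$, then (ii) and (iii) give $V(a)\ge2\Gamma/\gamma\ge2k\ge\theta+\Gamma$, a contradiction. So $|a-a^*|\le\alpha k$, and (22) yields (15).

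The checks defining $D$ are independent of the equations. They have the expansion property and are satisfied by $a^*$ with probability at least $2^{-3\epsilon k-1}$. The overall probability of success is thus at least $2^{-9\epsilon k-3}/(2Jk)$, which exceeds $2^{-10\epsilon k}$ for large $k$. □

## 6 Complexity results

Let $r_\kappa$ be the smaller of the radii in Theorems 3 and 4. The *halving problem* is defined as follows. The input consists of rational affine maps $F$ and $g$, an integer $\kappa$, and a rational point $w\in W$. It is promised that (1) has a $\kappa$-conditioned solution $\bar w$ with

$$\|w-\bar w\|\le2^{-N}r_\kappa. \tag{23}$$

The task is to find a point $z$ with $d(z)\le d(w)/2$. Algorithms may be randomized, with success probability at least $2/3$.

By Theorem 3, one stabilized Newton step performs this task. If $F'$ is symmetric, Theorem 4 performs it with $\mathrm{poly}(\kappa)$ matrix-vector products.

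**Theorem 5**

(a) *Unless* NP = RP, *no algorithm solves the halving problem in time polynomial in $\kappa$ and the input length.*

(b) *Under Gap-ETH, there exist constants $\kappa_*$ and $c>0$ such that no algorithm solves the halving problem with $\kappa=\kappa_*$ in time $2^{cN}$ times a polynomial in the input length.*

*Both assertions remain true for problems in which the constraints are nonnegativity conditions on distinct variables, the KKT solution is unique and satisfies SSOC, and* (4) *holds on all of $\mathbb R^N$.*

*Proof* We first show that a halving algorithm recovers the assignment at which a decoding instance is rigid. Apply Proposition 2 with $\delta=4^{-N}$, rounding $\kappa$ up to an integer. Since $\kappa=O(k^3)$ and $N\ge k$, for large $k$ every point within $2\kappa\delta$ of $\bar w$ satisfies (23).

Start from $w^0=0$ and call the algorithm $J=\lceil\log_2(8\kappa\nu)\rceil$ times. After each call, round the output to a fixed binary grid with error at most $\delta/(16\nu)$, and project it onto $W$. Abort if a call exceeds its time bound or returns a point of norm greater than 1. All inputs then have polynomial length.

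As long as the calls succeed, (19) gives

$$\|w^j-\bar w\|\le2^{-j}\kappa\delta+\delta/(8\nu),$$

so the promise is preserved. If all calls succeed, then $\|w^J-\bar w\|\le\delta/(4\nu)$, and rounding the prescribed subvector reveals $a^*$. This happens with probability at least $(2/3)^J$, which is inverse polynomial in $k$.

For (a), take a formula as in Theorem 1, let $D$ be the identity, and put $\theta=0$ and $\Gamma=1$. This instance has locality 3 and is rigid at the satisfying assignment. Since $\kappa=O(k^3)$, the recovery procedure takes polynomial time, and Theorem 1 applies.

For (b), take $\eta$ and $b_0$ from Gap-ETH, and obtain $b$ and $\gamma$ from Proposition 3 with $\epsilon=\eta/40$. Set
$$\kappa_*=\lceil C_b\gamma^{-3}\rceil,\qquad c=\eta/(4C_b).$$
Suppose that an algorithm as in (b) exists. Given a formula, generate a decoding instance and run the recovery procedure with $\kappa=\kappa_*$. Accept if the resulting assignment violates at most $\eta k$ clauses of the formula.

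One trial takes time $2^{\eta k/4}\mathrm{poly}(k)$. It accepts a satisfiable formula with probability at least $2^{-\eta k/4}/\mathrm{poly}(k)$, and it never accepts a formula of the other kind. Repetition distinguishes the two kinds in time $2^{\eta k/2}\mathrm{poly}(k)$, contrary to Gap-ETH. □

Assertion (b) is optimal up to the value of $c$. The KKT set of an affine problem is a union of $2^m$ polyhedra, so its point nearest to $w$ can be found by solving $2^m$ convex quadratic programs. That point could be found in polynomial time if P = NP, so some complexity assumption is needed.

We now return to optimization and to the passage from SSOC to SOC. Under SSOC, the proof of [9, Theorem 6] shows that, near the solution, the sSQP step solves a convex quadratic program once the active and strongly active constraints are known. Under SOC the step can be hard even if the solution itself is known. In particular, the exponent 2 for the subproblem residual in Corollary 1 cannot be raised by any polynomial-time algorithm, unless every problem in CLS is solvable in polynomial time.

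**Theorem 6** *There is an absolute constant $\kappa$ such that, for every fixed $\varepsilon\in(0,1]$, the following problem is* CLS-*hard. One is given a cubic polynomial $f$ with nonnegativity constraints, for which $\bar w=0$ is $\kappa$-conditioned, and a point $w\in W$ satisfying* (23). *The task is to find a point whose residual in* (2) *is at most $\sigma(w)^{2+\varepsilon}$.*

*Proof* Constants in $O(\cdot)$ are now absolute. Take an instance from Theorem 2, scaled so that $\|Q\|\le1$ and $\|c\|\le1$. For a small rational $\zeta\in(0,1/2]$ put

$$H=\begin{bmatrix}I+\zeta Q&I\\I&I\end{bmatrix},\qquad h=\frac1{3k}\begin{bmatrix}\zeta c-\mathbf 1\\-\mathbf 1\end{bmatrix},$$

where $\mathbf 1$ is the vector of ones. Consider

$$\min\ \tfrac12\langle Hu,u\rangle+\tfrac12t^2-t^2\langle h,u\rangle\quad\text{subject to}\quad u\ge0.$$

We have $\|H\|\le3$, $\|h\|\le1$, and $\langle Hu,u\rangle\ge\|u\|^2/2$ for $u\ge0$. Thus SOC holds at $\bar w=0$, and $\mathcal M=\{0\}$.

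For any $u$, let $\chi=\min\{u,Hu\}$. Then $u-\chi\ge0$ and $\langle u-\chi,Hu-\chi\rangle=0$. Hence
$$\tfrac12\|u-\chi\|^2\le\langle\chi-H\chi,u-\chi\rangle,$$
which gives

$$\|u\|\le9\,\|\min\{u,Hu\}\|. \tag{24}$$

The natural residual at $(u,t,\mu)$ is
$$\sigma=\|(Hu-t^2h-\mu,\ t(1-2\langle h,u\rangle),\ \min\{\mu,u\})\|.$$
If $\|u\|\le1/4$ and $|t|\le1$, we obtain successively $|t|\le2\sigma$, $\|Hu-\mu\|\le3\sigma$ and, by (24), $\|u\|\le36\sigma$. So the origin is $\kappa$-conditioned for an absolute $\kappa$.

Take $w=(0,\delta,0)$ with a small rational $\delta>0$. Then $\delta\le\sigma(w)\le2\delta$, and

$$G_w(u,t,\lambda)=\big(Hu+(\delta^2-2\delta t)h-\lambda,\ \ t-2\delta\langle h,u\rangle,\ \ u+\sigma(w)\lambda\big).$$

Let $(u,t,\lambda)$ have the required residual. The second block gives $t=O(\delta\|u\|+\delta^2)$. The first then gives $\lambda=Hu+\delta^2h+O(\delta^2\|u\|+\delta^{2+\varepsilon})$. Substituting into the complementarity block, we get

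$$\|\min\{u,Hu+\delta^2h\}\|=O(\delta\|u\|+\delta^{2+\varepsilon}).$$

By (24), $\|u\|=O(\delta^2)$ for small $\delta$, so the right-hand side is $O(\delta^{2+\varepsilon})$.

Put $(p,q)=3ku/\delta^2$, a vector of norm $O(k)$. Choose $\delta$, of polynomial length, so small that (23) holds and the rescaled residual $O(k\delta^\varepsilon)$ is at most $\zeta^2$. The rows of $q$ give $|q_i-(1-p_i)_+|\le\zeta^2$. The rows of $p$ then give

$$\big|\min\{p_i,\ (p_i-1)_++\zeta(Qp+c)_i\}\big|\le2\zeta^2.$$

It follows that $(Qp+c)_i\le2\zeta$ if $p_i>2\zeta^2$, and that $(Qp+c)_i\ge-2\zeta$ if $p_i<1$. It also follows that $-2\zeta^2\le p_i\le1+O(k\zeta)$.

Replace $p_i$ by 0 if $p_i\le2\zeta^2$, and by 1 if $p_i>1$. The resulting point satisfies the conditions of Theorem 2 with tolerance $O(k^2\zeta)$. Taking $\zeta$ to be a sufficiently small multiple of $\min\{\epsilon_0,1\}/k^2$ completes the reduction. □
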